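# THE OPTIMAL ACCELERATION OF CIMMINO'S METHOD WHEN THE HYPERPLANES CHANGE FROM SWEEP TO SWEEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much Cimmino's method can be accelerated when its hyperplanes, or their masses, change between sweeps. The equations are consistent, and each block of hyperplanes serves for one sweep. The Cimmino matrix of each block lies between $(1-\delta)A$ and $(1+\delta)A$, where $A$ is fixed and has its nonzero eigenvalues in $[1/\kappa,1]$. For known $\kappa$ and $\delta<1$, and unrestricted dimension, the least worst-case relative error obtainable from the centroids of $T$ sweeps lies between $\rho^T$ and $3\rho^T$, where $\rho$ is given by a conformal map. For fixed $\delta$ and large $\kappa$, the number of sweeps needed for accuracy $\varepsilon$ is therefore of order

$$\kappa^{\alpha}\log\frac1\varepsilon,\qquad \alpha=\frac{\pi}{2(\pi-\arcsin\delta)}.$$

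The lower bound covers all methods that form affine combinations of centroids, and all deterministic methods that use only centroids. The same exponent is optimal for averaging over time-varying networks whose Laplacians satisfy the same condition.

**Key words.** Row action methods, block-iterative methods, Cimmino, line acceleration, Faber polynomials, lower bounds, time-varying networks

**AMS subject classifications.** 65F10, 30E10, 65Y20, 90C25

## 1. Introduction

This article concerns the projection of a point $f\in\mathbb R^m$ onto an affine subspace $\mathcal G$ by accelerated forms of Cimmino's method [4]. One sweep of that method replaces a point by the centroid of its projections onto a set of hyperplanes containing $\mathcal G$. The linear acceleration (LA) method of Appleby and Smolarski [2] extrapolates along the line through two centroids, and the methods of Pierra [23] and Dax [5] use similar lines.

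If every sweep uses the same hyperplanes, the worst-case limit of all such schemes is known. It is the rate of the Chebyshev iteration, which needs on the order of $\sqrt\kappa$ sweeps where Cimmino's method needs on the order of $\kappa$. As noted in [2], however, row action methods are attractive in applications such as tomography, where the data need not all be present when the computation begins. Successive sweeps then use different hyperplanes. The error is no longer a polynomial in one matrix applied to the initial error, and the Chebyshev theory does not apply.

We ask how much acceleration survives. We assume that the matrices of the sweeps agree with a fixed matrix to within a relative amount $\delta<1$, and we assume nothing about their order. The answer is that $\sqrt\kappa$ must be replaced by $\kappa^\alpha$, where

$$\alpha=\frac{\pi}{2(\pi-\arcsin\delta)}.\tag{1.1}$$

The exponent increases from $1/2$ to $1$ as $\delta$ goes from $0$ to $1$. Thus every fixed $\delta>0$ rules out the Chebyshev exponent, while every $\delta<1$ permits a gain by a power of $\kappa$. More precisely, we determine the best worst-case error to within a factor of three, for all $\kappa$, $\delta$, and numbers of sweeps. The method that achieves this uses two centroids per sweep and requires knowledge of $\kappa$ and $\delta$. All computations are in exact arithmetic.

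Section 2 describes the problem and the optimal convergence factor, and section 3 reviews earlier work. Section 4 presents the method and proves its error bound. Section 5 gives a version that stores $O(\log\kappa)$ points, at an arbitrarily small loss in the exponent. Section 6 proves the matching lower bound, together with a version in small dimension for methods of limited storage. Section 7 applies the results to networks, and section 8 gives a brief evaluation.

## 2. Background and Example

Let $x^*$ be the projection of $f$ onto $\mathcal G$. Sweep $t=0,1,\dots$ uses finitely many hyperplanes containing $\mathcal G$, with unit normals $g_{ti}$, projectors $P_{ti}$, and masses $\mu_{ti}\ge0$. The *centroid* of a point $x$ is

$$C_t(x)=x+\sum_i\mu_{ti}(P_{ti}x-x)=x-A_t(x-x^*),\qquad A_t=\sum_i\mu_{ti}\,g_{ti}g_{ti}^T .$$

Any relaxation parameter is absorbed into the masses. Every positive semidefinite matrix whose range is orthogonal to $\mathcal G$ arises in this way, with its eigenvectors as normals.

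Let $\kappa>1$ and $0\le\delta<1$. We speak of a *$(\kappa,\delta)$-problem* if there is a positive semidefinite matrix $A$, with null space equal to the direction space of $\mathcal G$ and nonzero eigenvalues in $[1/\kappa,1]$, such that

$$(1-\delta)A\preceq A_t\preceq(1+\delta)A\qquad\text{for all }t.\tag{2.1}$$

The matrix $A$ is not given to the method. In one sweep a method may compute the centroids of several points simultaneously, but taking the centroid of a centroid requires another sweep. Define

$$\mathcal S_0=\{f\},\qquad \mathcal S_{t+1}=\text{the affine hull of }\mathcal S_t\cup C_t(\mathcal S_t).$$

A *span method* is one whose approximation after $T$ sweeps lies in $\mathcal S_T$. Its coefficients may be chosen in any way. The LA, Pierra, Dax, Chebyshev, and conjugate gradient methods are all of this kind.

A small example shows what (2.1) allows. Take the planes $u_1=u_2$, $u_2=u_3$, and $u_1=u_3$ in $\mathbb R^3$. Put $a=u_2-u_1$ and $b=u_3-u_2$. Up to a common scale, let

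$$u^TAu=(1-\delta)(a^2+b^2)+\delta(a+b)^2,\qquad u^TA_tu=(1-\delta^2)(a^2+b^2).$$

Since $u^TAu=a^2+b^2+2\delta ab$, condition (2.1) holds. Yet the third plane has no mass in sweep $t$, so nothing passes from the first coordinate to the third during that sweep.

### 2.1. The Convergence Factor

Let

$$\Omega=\{w\in\mathbb C:\ |w-\lambda|\le\delta\lambda\ \text{ for some }\lambda\in[1/\kappa,1]\}.$$

This set is the convex hull of two discs. Its straight sides lie on the rays $\arg w=\pm\phi$, where $\phi=\arcsin\delta$. Let

$$\psi(z)=-\frac cz+c_0+c_1z+\cdots,\qquad c>0,$$

map the unit disc conformally onto the complement of $\Omega$ in the extended plane. Its coefficients are real, and it maps $(0,1)$ onto the part of the real axis to the left of $\Omega$. Define $\rho=\rho(\kappa,\delta)\in(0,1)$ by

$$\psi(\rho)=0.$$

PROPOSITION 2.1. *With $\alpha$ as in (1.1),*

$$\frac{\kappa^\alpha-1}{\kappa^\alpha+1}\ \le\ \rho\ \le\ \exp\Big(-\frac{1-\delta}{8\kappa^{\alpha}}\Big).$$

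*Proof.* Put $\lambda_0=1/\kappa$. Let $g$ be the Green's function of the complement of $\Omega$ with pole at infinity, so that $\rho=e^{-g(0)}$.

Consider the closed lens with vertices $\lambda_0$ and $1$ given by $|\arg((w-\lambda_0)/(1-w))|\le\phi$. It lies in the disc with diameter $[\lambda_0,1]$ and in the sector $|\arg(w-\lambda_0)|\le\phi$. Each of its points therefore lies on a segment from $\lambda_0$ to a point $\lambda_0+(1-\lambda_0)e^{i\theta}\cos\theta$ with $|\theta|\le\phi$. That point is within $|\sin\theta|\le\delta$ of $1$, so the lens is contained in $\Omega$.

The function $((\lambda_0-w)/(1-w))^\alpha$ maps the exterior of the lens onto the right half-plane. It takes $\infty$ to $1$ and $0$ to $\lambda_0^\alpha$. Monotonicity of Green's functions gives $g(0)\le\log((1+\lambda_0^\alpha)/(1-\lambda_0^\alpha))$, which is the first inequality.

Next, $\Omega$ lies in the disc $|w-1|\le1$, so $g\ge\log3>1$ on $|w|=4$. Apply the maximum principle on the region $|w|<4$, $|\arg(-w)|<\pi-\phi$. It gives $g(w)\ge\operatorname{Re}(-w/4)^\alpha$ there, and hence $g(-\lambda_0)\ge\lambda_0^\alpha/4$. Harnack's inequality in the half-plane $\operatorname{Re}w<(1-\delta)\lambda_0$ now gives

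$$g(0)\ge\frac{1-\delta}{2-\delta}\,g(-\lambda_0)\ge\frac{1-\delta}{8}\lambda_0^\alpha.\qquad\square$$

For $\delta=0$ the first inequality is an equality, and $\rho$ is the Chebyshev factor. The values $\delta=1/2$, $\sqrt2/2$, and $\sqrt3/2$ give $\alpha=3/5$, $2/3$, and $3/4$.

## 3. History of Accelerated and Block-Iterative Methods

The Chebyshev iteration is described by Golub and Varga [8], and its worst-case optimality by Nemirovsky and Yudin [19]. Projection methods with varying blocks and masses were studied by Aharoni and Censor [1]. In tomography, the combination of varying blocks with momentum can be unstable (cf. [13]). Independent random blocks do admit square root acceleration [12], but the analysis relies on their being unbiased.

Perturbations of the Chebyshev iteration were analyzed by Golub and Overton [7], and recently by Pasechnyuk-Vilensky and Takáč [22]. Lessard, Recht, and Packard [17] studied the robustness of momentum methods using control theory. Knyazev and Lashuk [14] showed that a variable preconditioner can reduce conjugate gradients to the rate of steepest descent. Their result corresponds to the limiting case $\kappa=1$ here, in which $\rho=\delta$.

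For networks, the two extremes are known. Scaman et al. [24] found the optimal dependence $\sqrt\kappa$ for a fixed network. Kovalev et al. [15] found the optimal dependence $\kappa$ for an arbitrarily changing one, using a star whose center moves. Metelev et al. [18] studied networks in which few edges change at a time. We know of no earlier determination of the optimal rate under (2.1) with $\kappa>1$ and $\delta>0$.

### 3.1. Sources of the Techniques

Iterations built from conformal maps and Faber polynomials are classical for one fixed nonsymmetric matrix [6, 20]. Beckermann [3] used a positivity argument to prove that a Faber polynomial of a matrix has norm at most $2$ when the numerical range lies in the underlying convex set. Section 4 extends this argument to a sequence of matrices. It does so by splitting the generating function into two square roots and applying a frequency-domain inequality of the kind introduced by Zames [26].

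The rational filter in section 5 is that of Oustaloup et al. [21]. Yarotsky [25] has used conformal maps with a corner, and their rational approximations, for stochastic gradient descent. Section 6.2 was suggested by Greenbaum's analysis of perturbed recurrences [9]. The angle estimate in section 7 is the elementary direction of the Helson–Szegő theorem [10].

## 4. The Faber Acceleration (FA) Method

The function $z^2\psi'(z)$ is analytic and has no zeros in the unit disc. We may therefore define the real power series

$$p=-z\psi,\qquad h=\sqrt{z^2\psi'},\qquad k=\frac zp,\qquad s=\frac hp,\qquad F=hs=-\frac{z\psi'}{\psi},$$

with $h(0)=\sqrt c$. A subscript denotes a Taylor coefficient at $0$. All of these coefficients depend only on $\kappa$ and $\delta$.

ALGORITHM 1 (FABER ACCELERATION): *Input:* $f$, $\kappa$, $\delta$, and the number $T$ of sweeps. *Output:* $x_T$.

1. If $\rho^T\ge1/3$, return $f$. Otherwise set $y_0=0$.
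2. For $t=0,\dots,T-1$, compute the two centroids $C_t(f)$ and $C_t(f+y_t)$, and set
$$d_t=(s_t-1)\big(C_t(f)-f\big)+\big(C_t(f+y_t)-f-y_t\big),\qquad y_{t+1}=\sum_{j=0}^{t}k_{t+1-j}\,d_j .$$
3. Return $\displaystyle x_T=f+\frac1{F_T}\sum_{j=0}^Th_{T-j}\,y_j$.

This is a span method. Whenever $s_t\ne0$, one centroid suffices, since $d_t=s_t(C_t(x)-x)$ for $x=f+y_t/s_t$.

THEOREM 4.1. *For every $(\kappa,\delta)$-problem and every $T$, Algorithm 1 satisfies*

$$\|x_T-x^*\|\le3\rho^T\,\|f-x^*\|.$$

The proof rests on two lemmas. We work in the range of $A$, which contains $e=f-x^*$ and the range of every $A_t$. There we can write

$$A_t=A^{1/2}(I+E_t)A^{1/2},\qquad \|E_t\|\le\delta.$$

For a vector series $v=\sum v_tz^t$, write $\mathbf Av=\sum A_tv_tz^t$. The symbol $\oint$ denotes the mean value over a circle $|z|=r<1$.

LEMMA 4.2. *Let $P$ be analytic in the unit disc with $P(0)\ne0$, and suppose that $\Psi=-P/z$ takes no value in $\Omega$. Suppose that $A_t=A$ for all large $t$. If the vector function $b$ is analytic in the disc, then so is the unique power series $v$ satisfying*

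$$Pv+z\,\mathbf Av=b.$$

*For every measurable function $\nu$ of modulus one on $|z|=r$,*

$$\operatorname{Re}\oint\frac{\nu}{z}\,v^*b\ \ge\ \oint\Big(\min_{w\in\Omega}\operatorname{Re}\big[\nu\,(w-\Psi)\big]\Big)\|v\|^2.\tag{4.1}$$

*Proof.* Comparing coefficients determines $v_0,v_1,\dots$ in turn. We have $\mathbf Av=Av+A^{1/2}\xi$, where $\xi=\sum E_tA^{1/2}v_tz^t$ is a polynomial. Thus

$$(P+zA)v=b-zA^{1/2}\xi.$$

For each eigenvalue $\lambda$, the function $P+z\lambda=z(\lambda-\Psi)$ has no zero in the disc. Hence $v$ is analytic.

Parseval's identity gives $\oint\|\xi\|^2\le\delta^2\oint v^*Av$. Since $b/z=(A-\Psi)v+A^{1/2}\xi$, the Cauchy–Schwarz inequality gives

$$\operatorname{Re}\oint\frac\nu z\,v^*b\ \ge\ \oint\Big(\operatorname{Re}\big[\nu\,v^*(A-\Psi)v\big]-\delta\,v^*Av\Big).$$

Expand $v$ in orthonormal eigenvectors of $A$. The squared modulus of a component with eigenvalue $\lambda$ is multiplied by

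$$\operatorname{Re}[\nu(\lambda-\Psi)]-\delta\lambda=\operatorname{Re}[\nu(w-\Psi)],\qquad w=\lambda(1-\delta\bar\nu)\in\Omega.\qquad\square$$

LEMMA 4.3. *Let $pv+z\mathbf Av=he$, and put $u=hv$. Then $\|u_T\|\le2\|e\|$ for every $T\ge1$.*

*Proof.* The vector $u_T$ does not depend on the matrices $A_t$ with $t\ge T$, so we may replace them by $A$.

For $w\in\Omega$, the function $1/(w-\psi)$ is univalent in the disc and vanishes at $0$. Its image is starlike about $0$, because $\Omega$ is convex. The analytic criterion for starlikeness says that a univalent $\chi$ with $\chi(0)=0$ and starlike image satisfies $\operatorname{Re}(z\chi'/\chi)>0$. Therefore

$$\operatorname{Re}\frac{z\psi'(z)}{w-\psi(z)}>0\qquad(0<|z|<1).\tag{4.2}$$

Take $\nu=z\bar h/(rh)$, which has modulus one. Then

$$\nu\,(w-\psi)=\frac{|h|^2}{r}\cdot\frac{w-\psi}{z\psi'},$$

and this has positive real part by (4.2).

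Let $a$ be a real vector in the range of $A$. Let $\tilde v$ solve $p\tilde v+z\mathbf A\tilde v=h\,(e+az^T)$, and put $\tilde u=h\tilde v$. Lemma 4.2 gives

$$0\le\operatorname{Re}\oint\tilde u^*(e+az^T)=\tilde u_0^Te+r^{2T}\,\tilde u_T^Ta .$$

Because $h_0^2=p_0=c$, we have $\tilde u_0=e$ and $\tilde u_T=u_T+a$. The choice $a=-u_T/2$ now yields $r^{2T}\|u_T\|^2\le4\|e\|^2$. Let $r\to1$. $\square$

*Proof of Theorem 4.1.* If $\rho^T\ge1/3$, there is nothing to prove. Otherwise put $v_t=s_te+y_t$. Step 2 gives $d_t=-A_tv_t$. Continuing that step for all $t$, we obtain $v=se-k\,\mathbf Av$, which is the equation of Lemma 4.3. Step 3 gives

$$F_T\,(x_T-x^*)=F_Te+\sum_{j=0}^Th_{T-j}y_j=u_T .$$

The Faber polynomials $\mathcal F_t$ of $\Omega$ are generated by

$$\frac{z\psi'(z)}{w-\psi(z)}=\sum_{t\ge0}\mathcal F_t(w)z^t,$$

so $F_T=\mathcal F_T(0)$. Kövari and Pommerenke [16] proved that for a convex set, $|\mathcal F_t(\psi(z))-z^{-t}|\le1$ when $0<|z|<1$. Taking $z=\rho$ gives $F_T\ge\rho^{-T}-1$. Lemma 4.3 then yields

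$$\|x_T-x^*\|\le\frac{2\rho^T}{1-\rho^T}\|e\|\le3\rho^T\|e\|.\qquad\square$$

The proof uses only the bound $\|E_t\|\le\delta$. In particular, each block may be chosen adversarially after the earlier iterates are known.

## 5. Implementation with Few Stored Points

Algorithm 1 stores one vector per sweep and needs the coefficients of $\psi$. We now replace $\psi$ by an explicit rational function. No attempt is made to optimize constants.

THEOREM 5.1. *Fix $\delta<1$ and $\alpha'\in(\alpha,1)$. For each $\kappa$ there is a stationary linear span method that uses one centroid per sweep, stores $O(1+\log\kappa)$ points, and satisfies*

$$\|x_t-x^*\|\le M\kappa^2\big(1-\kappa^{-\alpha'}/M\big)^t\,\|f-x^*\|$$

*for every $(\kappa,\delta)$-problem. The constant $M$ and the constant in the storage bound depend only on $\delta$ and $\alpha'$.*

*Proof.* Define

$$\gamma=\frac1{\alpha'}-1,\qquad \eta=\frac14\Big(\pi-\phi-\frac{\pi}{2\alpha'}\Big),\qquad q=\exp\eta,$$

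$$K=\frac3\eta\exp\frac1{\eta(1-1/q)},\qquad \Delta=\frac{\sin(\phi+\eta)-\delta}{2\kappa}.$$

Then $0<\gamma<1$, $\eta>0$, $\phi+\eta<\pi/2$, and $0<\Delta\le1/2$. Let $J$ be the least integer for which $\zeta_0=q^{-J}$ satisfies $4K\zeta_0^{1+\gamma}\le\Delta$. Thus $J=O(1+\log\kappa)$, $\zeta_0<1/2$, and $\zeta_0$ is of order $\kappa^{-\alpha'}$. With $\zeta=1-z$ and $\sigma=1-\zeta_0$, put

$$\Pi(\zeta)=\prod_{j=0}^{J-1}\frac{\zeta+q^{-j-\gamma}}{\zeta+q^{-j}},\qquad \theta=\frac{K\zeta_0\Pi(\zeta_0)}{\sigma},\qquad \Psi(z)=\theta-\frac{K\zeta\,\Pi(\zeta)}{z}.$$

Then $\Psi(\sigma)=0$. Also,

$$\Pi(\zeta_0)\le q^{-\gamma J}\prod_{j=0}^{J-1}\frac{1+\zeta_0q^{j+1}}{1+\zeta_0q^j}\le2\zeta_0^\gamma,$$

so $0<\theta\le\Delta$.

We claim that $\operatorname{dist}(\Psi(z),\Omega)\ge\Delta$ for $0<|z|<1$. Note that $\operatorname{Re}\zeta>0$.

First suppose that $|\zeta|\ge\eta$. Then

$$|\Pi(\zeta)|\ge\prod_{j\ge0}(1+q^{-j}/\eta)^{-1}\ge\frac{3}{K\eta},$$

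so $|\Psi-\theta|\ge3$. Since $\Omega$ lies in the disc $|w|\le2$, the claim follows in this case.

Next suppose that $|\zeta|<\eta$. By symmetry we may assume $\operatorname{Im}\zeta\ge0$. The function $\vartheta(x)=\arg(\zeta+q^{-x})$ is nondecreasing, with values in $[0,\pi/2]$. Its derivative

$$\vartheta'(x)=\frac{\eta\operatorname{Im}\zeta}{q^{-x}+2\operatorname{Re}\zeta+|\zeta|^2q^{x}}$$

is unimodal and at most $\eta/2$, so it has total variation at most $\eta$. On each interval $[j,j+1]$, the integral of $\vartheta'$ over $[j,j+\gamma]$ is at most $\gamma$ times the whole integral plus the oscillation of $\vartheta'$. Consequently

$$0\le\arg\Pi(\zeta)=\sum_{j=0}^{J-1}\int_j^{j+\gamma}\vartheta'\le\frac{\gamma\pi}2+\eta .$$

Since $|\arg z|\le2\eta$, it follows that

$$|\arg(\theta-\Psi)|\le\frac{(1+\gamma)\pi}{2}+3\eta=\pi-\phi-\eta.$$

Hence $\Psi-\theta$ lies outside the open sector $|\arg w|<\phi+\eta$. Its distance from $\Omega$ is at least $(\sin(\phi+\eta)-\delta)/\kappa=2\Delta$, and the claim follows because $\theta\le\Delta$.

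Now let $P=-z\Psi$, and expand $z/P=\sum_{j\ge1}\hat k_jz^j$. The method is

$$x_t=f+\sum_{j<t}\sigma^{t-j}\,\hat k_{t-j}\,\big(C_j(x_j)-x_j\big).\tag{5.1}$$

The function $z/P$ is rational of degree at most $J+1$. The convolution in (5.1) can therefore be evaluated by a recurrence with $J+1$ state vectors.

The vectors $v_t=\sigma^{-t}(x_t-x^*)$ satisfy

$$Pv+z\mathbf Av=b,\qquad b=\frac{P(z)}{1-z/\sigma}\,e.$$

The function $b$ is analytic on the closed disc. There $|\Pi|\le1$, so the maximum principle gives $\|b\|\le(2K+1)\|e\|/\zeta_0$.

To bound a given $v_t$, we may replace the later matrices by $A$. By convexity of $\Omega$, we can choose $\nu$ so that the minimum in (4.1) equals $\operatorname{dist}(\Psi,\Omega)$. Lemma 4.2 and the Cauchy–Schwarz inequality, with $r\to1$, give

$$\|v_t\|\le\frac{2K+1}{\Delta\,\zeta_0}\,\|e\|.$$

This is the stated bound. $\square$

## 6. Lower Bounds

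### 6.1. Unlimited Storage

THEOREM 6.1. *Let $T\ge1$ and $\varepsilon>0$.*

(a) *There is a $(\kappa,\delta)$-problem with $f\ne x^*$ in which every $x_T\in\mathcal S_T$ satisfies*

$$\|x_T-x^*\|\ge(1-\varepsilon)\rho^T\,\|f-x^*\|.\tag{6.1}$$

(b) *Let $\ell$ be any integer. Consider a deterministic method that submits at most $\ell$ arbitrary points in each sweep and learns only their centroids. In every sufficiently large dimension there is a $(\kappa,\delta)$-problem with $f\ne x^*$ on which its output after $T$ sweeps satisfies (6.1).*

The idea is that changing symmetric matrices can imitate one nonsymmetric matrix. We first need a geometric lemma.

LEMMA 6.2. *Let $U$ and $W$ be subspaces of $\mathbb R^N$ such that $|w^Tu|\le\delta\|w\|\|u\|$ for all $u\in U$ and $w\in W$. There is a symmetric matrix $E$ with $\|E\|\le\delta$ such that $w^T(I+E)u=0$ for all such $u$ and $w$.*

*Proof.* The singular value decomposition gives orthonormal bases $(u_i)$ of $U$ and $(w_i)$ of $W$ with $w_i^Tu_i=\sigma_i\in[0,\delta]$ and $w_j^Tu_i=0$ for $j\ne i$. The planes spanned by the pairs $u_i,w_i$ are orthogonal to each other and to any unpaired basis vectors. On the $i$th plane, let $E$ be $-\sigma_i$ times the reflection that interchanges $u_i$ and $w_i$. Let $E$ vanish on the orthogonal complement of these planes. Then $Eu_i=-\sigma_iw_i$, which gives the result. $\square$

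*Proof of Theorem 6.1.* The map $\psi$ extends continuously to the unit circle, where its values lie in $\Omega$. Let $a(\theta)$ be the least $\lambda\in[1/\kappa,1]$ for which $|\psi(e^{i\theta})-\lambda|\le\delta\lambda$. This function is even and measurable.

Index coordinates from $0$. Let $A$ be the symmetric Toeplitz operator on $\ell^2$ with symbol $a$. Let $H$ be the Toeplitz operator with entries $H_{ij}=c_{j-i}$, where $c_{-1}=-c$ and $c_j=0$ for $j<-1$. The spectrum of $A$ lies in $[1/\kappa,1]$. Writing both bilinear forms as integrals over the unit circle and using $|\psi-a|\le\delta a$, we obtain

$$|y^T(H-A)x|\le\delta\,\|A^{1/2}y\|\,\|A^{1/2}x\|.\tag{6.2}$$

In particular, $H$ is bounded and coercive.

Let $\xi=(1,\rho,\rho^2,\dots)^T$. For $i\ge1$ we have $(H\xi)_i=\rho^i\psi(\rho)=0$. Thus $H\xi=(c/\rho,0,0,\dots)^T$.

Now replace $A$ and $H$ by their leading $N\times N$ sections. This preserves (6.2) and the bounds on the spectrum of $A$. Let $x^*$ solve $Hx^*=(c/\rho,0,\dots,0)^T$. It is a Galerkin approximation of $\xi$, so coercivity implies that $x^*\to\xi$ as $N\to\infty$.

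Let $V_t$ consist of the vectors whose coordinates of index $t$ or more vanish. The distance from $\xi$ to $V_T$ is $\rho^T\|\xi\|$. We may therefore fix $N>T$ so large that

$$\operatorname{dist}(x^*,V_T)\ge(1-\varepsilon)\rho^T\|x^*\|.\tag{6.3}$$

The matrix $H$ is upper Hessenberg, so it maps $V_t+\mathbb Rx^*$ into $V_{t+1}$. By (6.2), the subspaces

$$U=A^{1/2}(V_t+\mathbb Rx^*),\qquad W=A^{1/2}V_{t+1}^\perp$$

satisfy the hypothesis of Lemma 6.2. Let $E_t$ be the resulting matrix, and put $A_t=A^{1/2}(I+E_t)A^{1/2}$. Then (2.1) holds, and

$$A_t(V_t+\mathbb Rx^*)\subseteq V_{t+1}.\tag{6.4}$$

Take $f=0$ and $\mathcal G=\{x^*\}$. By (6.4) and induction, $\mathcal S_t\subseteq V_t$. Part (a) follows from (6.3).

For (b), we use the resisting oracle argument of [19]. Let $m\ge N+\ell T+1$, and let $Q$ be an $m\times N$ matrix with orthonormal columns $q_0,\dots,q_{N-1}$, to be chosen. Consider the problem with matrices $QA_tQ^T$, with $f=0$, and with $\mathcal G=\{u:Q^Tu=x^*\}$. Its solution is $Qx^*$.

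In sweep $t$, choose $q_t$ orthogonal to the earlier columns and to every point submitted so far. A point $x$ submitted in that sweep will then satisfy $Q^Tx\in V_t$. By (6.4), its centroid is determined by $x$ and $q_0,\dots,q_t$, so the answers are consistent with all later choices.

Finally, choose the remaining columns orthogonal to all submitted points and to the output $x_T$. Then $Q^Tx_T\in V_T$, and (6.3) applies. $\square$

Theorems 4.1 and 6.1 and Proposition 2.1 combine as follows.

COROLLARY 6.3. *To guarantee a relative error $\varepsilon<1$ on all $(\kappa,\delta)$-problems, the methods of Theorem 6.1 need at least $\frac12(\kappa^\alpha-1)\log(1/\varepsilon)$ sweeps. Algorithm 1 needs at most $\big\lceil8(1-\delta)^{-1}\kappa^\alpha\log(3/\varepsilon)\big\rceil$ sweeps.*

### 6.2. Limited Storage in Small Dimension

The dimension in Theorem 6.1 grows with $T$. For fixed hyperplanes this is unavoidable, because conjugate gradients terminates within $m$ steps. With changing hyperplanes, a method of limited storage has no such advantage.

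An *$n$-point method* stores $n$ points, initially all equal to $f$. In each sweep it computes their centroids, and then stores $n$ affine combinations of these $2n$ points and $f$. Its output is a stored point. The coefficients may depend, by any deterministic rule, on the mutual distances among the $2n$ points, $f$, and $x^*$, and on the corresponding distances recorded in earlier sweeps.

THEOREM 6.4. *Let $0\le\delta'<\delta<1$, and put*

$$\tau=\frac{1-\delta'}{1-\delta},\qquad m=(2n+1)\Big(1+\Big\lfloor\frac{\log\kappa}{\log\tau}\Big\rfloor\Big).$$

*For every $n$-point method, every $T\ge1$, and every $\varepsilon>0$, there is a $(\kappa,\delta)$-problem in $\mathbb R^m$ with $f\ne x^*$ on which*

$$\|x_T-x^*\|\ge(1-\varepsilon)\,\rho(\kappa,\delta')^T\,\|f-x^*\|.$$

*Proof.* Run the method on the $(\kappa,\delta')$-problem constructed for Theorem 6.1(a), in which $f=0$. Round each eigenvalue of $A$ upward to a power $\tau^{-j}$, and call the result $B$. Then $A\preceq B\preceq\tau A$, so

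$$(1-\delta)B\preceq A_t\preceq(1+\delta)B.$$

Let $\hat B$ be the $m\times m$ diagonal matrix in which each power $\tau^{-j}\in[1/\kappa,1]$ occurs $2n+1$ times.

Let $\mathcal U_t$ be the smallest $B$-invariant subspace containing $x^*$, the stored points, and their centroids in sweep $t$. It meets each eigenspace of $B$ in dimension at most $2n+1$. Choose linear isometries $Q_t:\mathcal U_t\to\mathbb R^m$ with $Q_tB=\hat BQ_t$, subject to the following condition. The map $Q_{t+1}$ must agree with $Q_t$ on the invariant subspace generated by $x^*$ and the newly stored points. That subspace lies in both $\mathcal U_t$ and $\mathcal U_{t+1}$, and the extension can be made separately in each eigenspace.

On the range of $Q_t$, define $\hat A_t$ by transporting the compression of $A_t$ to $\mathcal U_t$. On the orthogonal complement, define $\hat A_t=\hat B$. Both subspaces are $\hat B$-invariant, so the matrices $\hat A_t$ and $\hat B$ satisfy (2.1).

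For a stored point $x$, the vector $A_t(x-x^*)$ belongs to $\mathcal U_t$. Hence

$$\hat A_tQ_t(x-x^*)=Q_tA_t(x-x^*).$$

Consider the problem with matrices $\hat A_t$, starting point $0$, and solution $Q_0x^*$. By induction, the method observes the same distances as before, chooses the same coefficients, and makes the same errors. $\square$

## 7. Applications to Networks

In the preceding section the hyperplanes were unrestricted, and the method was restricted to centroids. We now fix the hyperplanes and let only their masses vary, with zero masses allowed.

Take the hyperplanes $u_i=u_j$ in $\mathbb R^m$. Projection onto their intersection replaces each coordinate of $f$ by the average of all the coordinates. Each $A_t$ is the Laplacian of a weighted graph on $m$ nodes.

In a *local method*, node $i$ initially knows $f_i$ and must produce the $i$th coordinate of the answer. In sweep $t$ it exchanges one round of messages with its neighbors in the graph of $A_t$. The messages, memory, and computations are unrestricted and may be randomized. All of the graphs may be known in advance.

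Algorithm 1 is local, and sends two numbers to each neighbor per sweep. It attains any fixed relative error in $O(\kappa^\alpha)$ sweeps.

THEOREM 7.1. *Fix $0<\delta<1$. For every sufficiently large $\kappa$ there is a sequence of graph Laplacians satisfying (2.1), on a number $m$ of nodes of order $\kappa^\alpha$, with the following property. For every local method, there is an $f\ne x^*$ such that after $m/2$ sweeps*

$$\mathbb E\,\|x_{m/2}-x^*\|^2\ge\tfrac1{12}\|f-x^*\|^2 .$$

*Proof.* Put $a=\phi/\pi\in(0,1/2)$, so that $2-2a=1/\alpha$. The Fourier coefficients of $\omega(\theta)=|1-e^{i\theta}|^{-2a}$ are (cf. [11])

$$r_j=\frac{\sin\pi a}{\pi}\int_0^1x^{j+a-1}(1-x)^{-2a}\,dx\qquad(j\ge0).$$

Their second differences

$$w_j=r_{j-1}-2r_j+r_{j+1}=\frac{\sin\pi a}{\pi}\int_0^1x^{j+a-2}(1-x)^{2-2a}\,dx\qquad(j\ge1)$$

are positive, decreasing, and of order $j^{-1-1/\alpha}$.

Extend $u\in\mathbb R^m$ to all integer indices by repeating its first and last coordinates. Put $y_i=u_{i+1}-u_i$ and $\hat y(z)=\sum y_iz^i$. Since $\sum_{j>n}(j-n)w_j=r_n$, we have

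$$\mathcal E(u):=\sum_{i<j}w_{j-i}(u_i-u_j)^2=\sum_{i,j}r_{|i-j|}\,y_iy_j=\frac1{2\pi}\int_0^{2\pi}\omega\,|\hat y|^2\,d\theta .$$

The first expression shows that $\mathcal E$ is a Laplacian form on the $m$ nodes, with every edge weight at least $w_m$. The second shows that every weighted degree is at most $2r_0$. Its nonzero eigenvalues therefore lie in $[mw_m,\,4r_0]$. Let $A$ be the matrix of $\mathcal E/(4r_0)$. We can choose a multiple $m$ of $4$, of order $\kappa^\alpha$, for which the nonzero eigenvalues of $A$ lie in $[1/\kappa,1]$.

For a node $l$, let $u^-_i=u_{\min(i,l)}$ and $u^+_i=u_{\max(i,l)}$, and put

$$\mathcal E_l(u)=\mathcal E(u^-)+\mathcal E(u^+).$$

This is again a Laplacian form, and it has no edge $\{i,j\}$ with $i<l<j$. The increments of $u$ split as $y=y^-+y^+$, and

$$\mathcal E(u)=\mathcal E_l(u)+2X,\qquad X=\frac1{2\pi}\int_0^{2\pi}\omega\,\hat y^+\,\overline{\hat y^-}\,d\theta .$$

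The product $\hat y^+\overline{\hat y^-}$ contains only positive powers of $z=e^{i\theta}$. Thus $X$ is unchanged if we subtract from $\omega$ the function $\chi=(1-z)^{-2a}\cos\phi$, which belongs to the Hardy space $H^1$. On the circle, $|\chi|=\omega\cos\phi$ and $|\arg\chi|\le\phi$. Hence

$$|\omega-\chi|^2\le\omega^2(1-\cos^2\phi)=\delta^2\omega^2 .$$

The Cauchy–Schwarz inequality gives $2|X|\le\delta\,\mathcal E_l(u)$. It follows that

$$(1-\delta)\,\mathcal E\le(1-\delta^2)\,\mathcal E_l\le(1+\delta)\,\mathcal E.$$

For $0\le t<m/2$, let $A_t$ be the matrix of $(1-\delta^2)\mathcal E_l/(4r_0)$ with $l=m/4+t+1$. Let the later matrices equal $A$. Then (2.1) holds. Information originating in the first quarter of the nodes is confined to the nodes $i<l$ before sweep $t$, and to the nodes $i\le l$ after it. After $m/2$ sweeps it has not reached the last quarter.

Let $f$ equal $1$ on the first quarter and $0$ elsewhere. The outputs in the last quarter have the same distribution for $f$ and for $-f$, whereas the correct answers are $1/4$ and $-1/4$. For one of the two inputs, the expected squared error is therefore at least $m/64$. Since $\|f-x^*\|^2=3m/16$, the result follows. $\square$

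### 7.1. Decentralized Optimization

Suppose now that each node holds a $1$-strongly convex function with $L$-Lipschitz gradient, and that the nodes must minimize the sum. We use the first-order model of [15, 24]. Starting from zero, a node may form linear combinations of its own vectors, its own gradients at those vectors, and vectors received from its neighbors. The dimension is unrestricted, and $\ell^2$ is allowed.

COROLLARY 7.2. *Fix $0<\delta<1$, and let $L\ge2$ and $\kappa$ be sufficiently large. For networks satisfying (2.1), the optimal worst-case number of communication rounds in this model, as the accuracy $\varepsilon$ tends to zero, is of order $\kappa^\alpha\sqrt L\log(1/\varepsilon)$.*

*Proof.* The algorithm ADOM+ of [15] needs $O(\sqrt L\log(1/\varepsilon))$ iterations, provided that in each iteration the nodes can apply a suitable matrix $W$ to a fixed number of vectors. The matrix may change with the iteration. It must annihilate constant vectors, have range orthogonal to them, and satisfy $\|Wu-u\|\le\|u\|/2$ for $u$ orthogonal to them. By Theorem 4.1, the map $f\mapsto f-x_T$ has these properties for some $T=O(\kappa^\alpha)$.

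For the lower bound, we split the standard tridiagonal example as in [24]. Give every node the function $\|x\|^2/2$ on $\ell^2$. In the first and last quarters, respectively, add

$$\frac{L-1}4\Big[(x_1-1)^2+\sum_{j\ge1}(x_{2j}-x_{2j+1})^2\Big]\qquad\text{and}\qquad\frac{L-1}4\sum_{j\ge1}(x_{2j-1}-x_{2j})^2 .$$

The minimizer of the sum is $(\tau^j)_{j\ge1}$, where $\tau<1$ and $\tau+1/\tau=2+8/(L-1)$. In particular, $\log(1/\tau)\le\sqrt{8/(L-1)}$.

Use the graphs of Theorem 7.1 alternately forward and backward, in phases of $m/2$ rounds. A new odd coordinate can arise only in the first quarter, and a new even coordinate only in the last. A coordinate arising in the quarter where a phase starts does not reach the opposite quarter during that phase. By induction, all vectors in phase $j$ are supported in the first $j$ coordinates, so their relative error is at least $\tau^j$. Since $m$ is of order $\kappa^\alpha$, the bound follows. $\square$

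## 8. Evaluation and Future Work

Under condition (2.1), extrapolation from centroids can reduce the number of Cimmino sweeps from order $\kappa$ to order $\kappa^\alpha$, and in the worst case no further. Using more centroids per sweep, or a better rule for the distance along a line, cannot improve the exponent. The result connects the known rates for fixed and for arbitrarily changing networks.

The lower bounds depend on the blocks being unfavorable and serving for one sweep each. If a single block can be retained and reapplied at will, the Chebyshev iteration can simply be run on it. We have reported no numerical tests and have not analyzed rounding errors.

Several questions remain. We do not know whether a bounded number of stored points can attain the exponent $\alpha$. It would also be useful to have a method that attains it without prior knowledge of $\kappa$ and $\delta$, as the LA method requires no such knowledge. Finally, the optimal rate is undetermined when the spectrum of $A$ is known to have large gaps, since the corresponding set $\Omega$ is then not convex.
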